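# Split hierarchical variational inequalities: a counterexample and a short proof of the corrected convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ansari, Nimana and Petrot stated a four-part convergence theorem for a split hierarchical variational inequality governed by monotone continuous operators $f$ and $h$. We give a short proof of its first three parts and show that the fourth is false as stated. Under the same hypotheses, we prove that the iterates converge in norm and that the image of the limit solves the inequality for $h$. The limit solves the whole problem if $f$ is also pseudomonotone$_*$, as gradients of convex functions are. No weaker assumption on $f$ alone guarantees this.

**MSC:** 47H05; 47H09; 47J25; 49J40

**Keywords:** split hierarchical variational inequality; cutter; strongly nonexpansive operator; pseudomonotone$_*$ operator; strong convergence

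## 1 Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of one convex set that a given linear map sends into another. Byrne [2] solved it by the CQ iteration. Censor and Segal [3] replaced the two sets by fixed point sets of cutters, and Censor, Gibali and Reich [4] replaced them by solution sets of variational inequalities. A separate line of work treats hierarchical variational inequalities, whose constraint set is a fixed point set; see Yamada [5], Iiduka [6], and Iemoto, Hishinuma and Iiduka [7].

In 2014, Ansari, Nimana and Petrot [8] combined the two settings. Their main result, [8, Theorem 3.3], has four parts: a descent inequality, convergence of the distance to each solution, vanishing of the residuals, and weak convergence to a solution. A variant with an additional fixed point problem, which we do not examine, appears in [9]. We know of no earlier simplification or correction of the theorem.

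The theorem cannot be proved exactly as printed, because **its fourth part is false**, even in $\mathbb R^2$ (Example 3.5). We prove the first three parts in full. Under the hypotheses of the fourth part we prove strong convergence, and we show that the limit is a solution if the first monotone operator is pseudomonotone$_*$ (Theorem 3.3). For every monotone continuous operator outside this class, the printed statement has a counterexample (Theorem 3.6).

Three observations shorten the proof.

- One chain of inequalities gives both the second and the third part.
- The hypotheses of the fourth part make $\sum_k\|x_{k+1}-x_k\|$ finite. This removes the need for weak compactness, the demiclosedness principle and Opial's theorem.
- The second variational inequality is a limit of the inequality that defines a cutter, so it needs no separate distance estimate.

We keep from [8] the computation for the first part, the use of strong nonexpansiveness, and the device of dividing a descent estimate by the step size (see also [6, 7]). Pseudomonotone$_*$ operators, and the cutting plane argument by which they identify solutions, are due to Crouzeix, Marcotte and Zhu [10]. Hadjisavvas and Schaible [11] showed that a property of this kind essentially characterizes the class, and Theorem 3.6 is an analogue for the present algorithm. The rotation in Example 3.5 is a standard test case for monotone methods. For a different algorithm, on split equilibrium problems, Hieu [12, Remark 4] showed by a planar example that paramonotonicity cannot simply be dropped.

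Section 2 fixes terminology. Section 3 contains the theorem, its proof and the counterexamples. Section 4 returns to the applications considered in [8].

## 2 Preliminaries

Let $H$ be a real Hilbert space, and write $\operatorname{Fix}(T)$ for the fixed point set of $T:H\to H$. We call $T$:

- *nonexpansive* if it is $1$-Lipschitz;
- *strongly nonexpansive* [13] if it is nonexpansive and $(u_k-v_k)-(Tu_k-Tv_k)\to0$ whenever $\{u_k\}$, $\{v_k\}$ are bounded and $\|u_k-v_k\|-\|Tu_k-Tv_k\|\to0$;
- a *cutter* if $\langle u-Tu,v-Tu\rangle\le0$ for all $u\in H$ and $v\in\operatorname{Fix}(T)$.

The metric projection $P_C$ onto a nonempty closed convex set $C$ has all three properties. The fixed point set of a nonexpansive operator is closed and convex.

An operator $f:H\to H$ is *monotone* if $\langle f(x)-f(y),x-y\rangle\ge0$ for all $x,y$. A monotone operator is *pseudomonotone$_*$* [10] if, for all $x,y\in H$,

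$$
\langle f(x),x-y\rangle=\langle f(y),x-y\rangle=0
\quad\Longrightarrow\quad f(x)=\lambda f(y)\ \text{ for some }\lambda>0. \tag{2.1}
$$

**Remark 2.1** A monotone $f$ is *paramonotone* [14] if $\langle f(x)-f(y),x-y\rangle=0$ forces $f(x)=f(y)$. Such operators satisfy (2.1) with $\lambda=1$. They include all strictly monotone and all inverse strongly monotone operators.

The only lemma we need is the following classical one.

**Lemma 2.2** (Minty [15]) *Let $f$ be monotone and continuous, let $C$ be convex, and let $z\in C$. Then $\langle f(x),x-z\rangle\ge0$ for all $x\in C$ if and only if $\langle f(z),x-z\rangle\ge0$ for all $x\in C$.*

*Proof* The second condition implies the first by monotonicity. Conversely, apply the first at $z+t(x-z)$, divide by $t\in(0,1]$, and let $t\to0$. □

## 3 Split hierarchical variational inequalities and convergence results

### 3.1 The Minty formulation

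Let $H_1,H_2$ be real Hilbert spaces and $A:H_1\to H_2$ a bounded linear operator. Throughout, $T$ is a strongly nonexpansive operator on $H_1$ and $S$ is a nonexpansive cutter on $H_2$. The operators $f:H_1\to H_1$ and $h:H_2\to H_2$ are monotone and continuous. The problem is to find $x^*$ with

$$
x^*\in\operatorname{Fix}(T),\qquad \langle f(x),x-x^*\rangle\ge0\quad\text{for all }x\in\operatorname{Fix}(T), \tag{3.1}
$$

$$
Ax^*\in\operatorname{Fix}(S),\qquad \langle h(v),v-Ax^*\rangle\ge0\quad\text{for all }v\in\operatorname{Fix}(S). \tag{3.2}
$$

We denote its solution set by $\Gamma$.

**Algorithm 3.1** ([8]) Fix $\gamma>0$ with $c:=\gamma(2-\gamma\|A\|^2)>0$. Fix $\alpha_k,\beta_k\in(0,1)$ with $\sum_k\alpha_k<\infty$ and $\beta_k\to0$. Starting from $x_1\in H_1$, put

$$
\begin{aligned}
s_k&=S\big(Ax_k-\beta_kh(Ax_k)\big), & r_k&=Ax_k-s_k,\\
y_k&=x_k-\gamma A^*r_k, & x_{k+1}&=T\big(y_k-\alpha_kf(y_k)\big).
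\end{aligned}
$$

The four parts of [8, Theorem 3.3] introduce the following hypotheses in turn. As in the proof given there, each remains in force in the later parts.

- **(C1)** There is $k_0$ such that $\langle h(Ax_k),s_k-Az\rangle\ge0$ for all $k\ge k_0$ and $z\in\Gamma$.
- **(C2)** The sequence $\{f(y_k)\}$ is bounded.
- **(C3)** The sequence $\{h(Ax_k)\}$ is bounded.
- **(C4)** $\|x_{k+1}-x_k\|=o(\alpha_k)$ and $\alpha_k=o(\beta_k^2)$.

**Remark 3.2** Parts (i)–(iii) below are those of [8, Theorem 3.3], except that we do not require $S$ to be strongly nonexpansive. Part (iv) in [8] asserts weak convergence to a point of $\Gamma$ without assuming (a) or (b).

**Theorem 3.3** *Suppose that $\Gamma\ne\emptyset$, and let $\{x_k\}$ be produced by Algorithm 3.1.*

(i) *Under* (C1), *$\|y_k-z\|^2\le\|x_k-z\|^2-c\|r_k\|^2$ for all $k\ge k_0$ and $z\in\Gamma$.*

(ii) *Under* (C1)–(C2), *$\lim_k\|x_k-z\|$ exists for every $z\in\Gamma$.*

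(iii) *Under* (C1)–(C3), *the norms $\|x_{k+1}-x_k\|$, $\|x_k-Tx_k\|$ and $\|Ax_k-SAx_k\|$ tend to $0$.*

(iv) *Under* (C1)–(C4), *$\{x_k\}$ converges strongly to a point $q\in\operatorname{Fix}(T)$ that satisfies* (3.2). *Moreover, $q\in\Gamma$ if either*

- (a) *$f$ is pseudomonotone$_*$, or*
- (b) *$\|y_k-x_k\|=o(\alpha_k)$.*

*Proof* Fix $z\in\Gamma$ and let $k\ge k_0$. The cutter inequality for $S$ at $Ax_k-\beta_kh(Ax_k)$ reads

$$
\beta_k\langle h(Ax_k),s_k-v\rangle\le\langle r_k,s_k-v\rangle\qquad\text{for all }v\in\operatorname{Fix}(S). \tag{3.3}
$$

(i) Taking $v=Az$ and using (C1), we get $\langle r_k,s_k-Az\rangle\ge0$, that is, $\langle r_k,Ax_k-Az\rangle\ge\|r_k\|^2$. Hence

$$
\|y_k-z\|^2=\|x_k-z\|^2-2\gamma\langle r_k,Ax_k-Az\rangle+\gamma^2\|A^*r_k\|^2\le\|x_k-z\|^2-c\|r_k\|^2.
$$

(ii) Let $M=\sup_k\|f(y_k)\|$. Since $T$ is nonexpansive, $\|x_{k+1}-Ty_k\|\le M\alpha_k$. Together with (i), this gives

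$$
\|x_{k+1}-z\|-M\alpha_k\le\|Ty_k-z\|\le\|y_k-z\|\le\|x_k-z\|. \tag{3.4}
$$

Thus $\|x_k-z\|+M\sum_{j\ge k}\alpha_j$ is nonincreasing, and so $\|x_k-z\|$ converges.

(iii) By (ii), all four members of (3.4) have the same limit. Therefore $r_k\to0$ by (i), and so $x_k-y_k\to0$. Strong nonexpansiveness, applied to $\{y_k\}$ and the constant sequence $z$, gives $y_k-Ty_k\to0$. Both $x_{k+1}-Ty_k$ and $Tx_k-Ty_k$ tend to $0$, so the first two limits follow. For the third,

$$
\|Ax_k-SAx_k\|\le\|r_k\|+\beta_k\|h(Ax_k)\|\to0.
$$

(iv) By (C4) and $\sum_k\alpha_k<\infty$, the series $\sum_k\|x_{k+1}-x_k\|$ converges. Hence $x_k\to q$ in norm for some $q$. Then $y_k\to q$ and $s_k\to Aq$, and (iii) gives $Tq=q$ and $SAq=Aq$.

Let $x\in\operatorname{Fix}(T)$. Nonexpansiveness of $T$ and continuity of $f$ yield

$$
\|x_{k+1}-x\|^2\le\|y_k-\alpha_kf(y_k)-x\|^2=\|y_k-x\|^2-2\alpha_k\langle f(q),q-x\rangle+o(\alpha_k).
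$$

By (C4) and boundedness of $\{x_k\}$, the left side equals $\|x_k-x\|^2+o(\alpha_k)$. Thus

$$
2\langle f(q),q-x\rangle+\frac{\|x_k-x\|^2-\|y_k-x\|^2}{\alpha_k}\le o(1). \tag{3.5}
$$

For $x=z$ the fraction is at least $c\|r_k\|^2/\alpha_k$, by (i). Consequently

$$
\langle f(q),q-z\rangle\le0\qquad\text{and}\qquad\|r_k\|^2=O(\alpha_k)=o(\beta_k^2). \tag{3.6}
$$

Divide (3.3) by $\beta_k$ and let $k\to\infty$. Since $r_k/\beta_k\to0$, we obtain $\langle h(Aq),Aq-v\rangle\le0$ for every $v\in\operatorname{Fix}(S)$. By Lemma 2.2, $q$ satisfies (3.2).

By the same lemma, it remains to show that $\langle f(q),x-q\rangle\ge0$ for all $x\in\operatorname{Fix}(T)$. In case (b) this is immediate, because the fraction in (3.5) tends to $0$. In case (a), Lemma 2.2, monotonicity and (3.6) give

$$
0\le\langle f(z),q-z\rangle\le\langle f(q),q-z\rangle\le0.
$$

Both products vanish, so (2.1) yields $f(q)=\lambda f(z)$ with $\lambda>0$. Hence $\langle f(q),x-q\rangle=\lambda\langle f(z),x-z\rangle\ge0$. □

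**Remark 3.4** The hypotheses have to be read cumulatively, since (ii) fails without (C1). In $\mathbb R^2$, take $T=S=A=I$, $\gamma=1$, $f=0$, $h(a,b)=(b,-a)$, $\beta_k=(k+1)^{-1/2}$ and $x_1\ne0$. Then $\Gamma=\{0\}$ and $\|x_{k+1}\|^2=(1+\beta_k^2)\|x_k\|^2$, so $\|x_k\|\to\infty$.

We now show that the original hypotheses do not force $q\in\Gamma$.

**Example 3.5** Let $H_1=H_2=\mathbb R^2$, $A=T=I$, $h=0$ and $\gamma=1$, and put

$$
S(a,b)=(a,0),\qquad f(a,b)=(b,-a),\qquad \alpha_k=(k+1)^{-2},\qquad\beta_k=(k+1)^{-1/2}.
$$

Both $T$ and $S$ are metric projections, hence strongly nonexpansive cutters. The operator $f$ is linear and skew, hence monotone and continuous. By Lemma 2.2, (3.1) means $f(x^*)=0$, so $\Gamma=\{(0,0)\}$.

The iteration is $y_k=Sx_k$, $x_{k+1}=y_k-\alpha_kf(y_k)$. Starting from $x_1=(1,0)$, we get

$$
y_k=(1,0),\qquad x_{k+1}=(1,\alpha_k)\qquad(k\ge1).
$$

Conditions (C1)–(C3) hold because $h=0$ and $y_k$ is constant. Condition (C4) holds because, for $k\ge2$,

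$$
\frac{\|x_{k+1}-x_k\|}{\alpha_k}=\frac{(k+1)^2}{k^2}-1\to0,\qquad\frac{\alpha_k}{\beta_k^2}=\frac1{k+1}\to0.
$$

Thus every hypothesis of [8, Theorem 3.3] is met, yet $x_k\to(1,0)\notin\Gamma$.

The error in [8] occurs after its inequality (3.13). That inequality uses $\|y_k-z\|\le\|x_k-z\|$, which was proved only for $z\in\Gamma$, but its consequence is asserted for all $z\in\operatorname{Fix}(T)$. In Example 3.5, both the estimate and the consequence fail at $z=(0,1)$.

The same construction works for every monotone continuous $f$ that violates (2.1).

**Theorem 3.6** *Let $f:H_1\to H_1$ be monotone and continuous. The following are equivalent.*

1. *The operator $f$ is pseudomonotone$_*$.*
2. *For every choice of the remaining data such that $\Gamma\ne\emptyset$ and* (C1)–(C4) *hold, the sequence $\{x_k\}$ converges weakly to a point of $\Gamma$.*

*The equivalence persists if $S$ is required to be strongly nonexpansive, as in* [8].

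*Proof* Theorem 3.3 shows that 1 implies 2. Suppose that 1 fails. Then there are $p\ne z$ such that $f(p)$ and $f(z)$ are orthogonal to $p-z$ and are not positive multiples of each other. They are not both zero, so after exchanging $p$ and $z$ if necessary, we have $f(p)\ne0$. Put

$$
K=\{u\in H_1:\langle f(z),u\rangle\ge0\},\qquad C=z+K=p+K,\qquad d=P_K(-f(p)).
$$

The cone $K$ is a half-space or all of $H_1$. Hence $d=\mu f(z)-f(p)$ for some $\mu\ge0$ with $\mu\langle f(z),d\rangle=0$. It follows that

$$
d\ne0,\qquad d\perp p-z,\qquad\langle f(p),d\rangle=-\|d\|^2<0.
$$

Let $H_2=H_1$, $T=P_C$ and $S=P_L$, where $L$ is the line through $p$ and $z$. Take $A=I$, $h=0$, $\gamma=1$, and $\alpha_k,\beta_k$ as in Example 3.5. Lemma 2.2 gives $z\in\Gamma$. It also gives $p\notin\Gamma$, because $p+d\in C$ and $\langle f(p),d\rangle<0$.

Start from $x_1=p$, so that $y_1=p$. If $y_k=p$, then

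$$
x_{k+1}=P_{p+K}\big(p-\alpha_kf(p)\big)=p+\alpha_kd,\qquad y_{k+1}=P_L(p+\alpha_kd)=p.
$$

By induction these formulas hold for all $k$. Conditions (C1)–(C4) follow as in Example 3.5, while $x_k\to p\notin\Gamma$. So 2 fails. □

### 3.2 The standard formulation

The second problem studied in [8] asks for $x^*\in\operatorname{Fix}(T)$ with $Ax^*\in\operatorname{Fix}(S)$ and

$$
\langle f(x^*),x-x^*\rangle\ge0,\qquad\langle h(Ax^*),v-Ax^*\rangle\ge0 \tag{3.7}
$$

for all $x\in\operatorname{Fix}(T)$ and $v\in\operatorname{Fix}(S)$. By Lemma 2.2 its solution set is again $\Gamma$, so Theorems 3.3 and 3.6 apply unchanged. Example 3.5 also refutes the finite-dimensional version, without monotonicity, proposed in [8, Remark 3.4].

## 4 Related problems

### 4.1 Split convex minimization

For convex minimization, the conclusion drawn in [8, Section 4.1] is correct, and the convergence is strong.

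**Corollary 4.1** *Let $f=\nabla\phi$ and $h=\nabla\psi$, where $\phi:H_1\to\mathbb R$ and $\psi:H_2\to\mathbb R$ are convex and continuously differentiable. If $\Gamma\ne\emptyset$ and* (C1)–(C4) *hold, then $\{x_k\}$ converges strongly to a point $q$ such that $q$ minimizes $\phi$ over $\operatorname{Fix}(T)$ and $Aq$ minimizes $\psi$ over $\operatorname{Fix}(S)$.*

*Proof* The inequalities (3.7) characterize such minimizers, so it suffices to check the known fact that $\nabla\phi$ satisfies (2.1). If both products in (2.1) vanish, the gradient inequalities at $x$ and $y$ give $\phi(x)=\phi(y)$. The function $\phi-\langle\nabla\phi(y),\cdot\rangle$ is minimized at $y$ and takes the same value at $x$. Its gradient therefore vanishes at $x$, that is, $\nabla\phi(x)=\nabla\phi(y)$. □

### 4.2 Monotone inclusion and equilibrium constraints

In [8, Sections 4.2 and 4.3], $T$ and $S$ are forward–backward operators of monotone inclusions, or resolvents of equilibrium bifunctions, while $f$ is an arbitrary monotone continuous operator. Example 3.5 belongs to both settings. For inclusions, take zero single-valued parts and the normal cone operators of $\mathbb R^2$ and $\mathbb R\times\{0\}$. For equilibrium problems, take the zero bifunctions on these two sets. Both applications therefore need a further hypothesis, such as (a) or (b) of Theorem 3.3.
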